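# CONSISTENT SMOOTHING OF SEMISMOOTH OPERATOR EQUATIONS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nashed, and Qi analyzed smoothing Newton methods and semismooth Newton methods in Banach spaces under two separate hypotheses. We determine how these hypotheses are related. Every semismooth operator on a separable Banach space that has a bounded slanting function is a uniform limit of Fréchet differentiable operators whose derivatives converge to a slanting function in the strong operator topology. If convex combinations of nearby values of the given slanting function are uniformly invertible, a smoothing Newton method based on these operators converges globally and superlinearly. For separable Hilbert spaces, and for other pairs of spaces with a smooth extension property, the approximations can be chosen continuously differentiable. For these pairs, a slanting function is the *operator norm* limit of the derivatives of a smoothing function if and only if it is of Baire class one. This norm limit, which is the original slant derivative consistency property, does not follow from semismoothness: we construct a strongly monotone, Lipschitz, semismooth operator on $\ell_2$ for which no smoothing function has it. An application to a control problem with an obstacle constraint is given.

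**Key words.** smoothing methods, semismooth methods, slanting function, Baire class one, superlinear convergence

**AMS subject classifications.** 65J15, 49J52, 46G05, 46T20

## 1. Introduction.

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F:D\subset X\to Y$ is not differentiable, $X$ and $Y$ are real Banach spaces, $X$ is separable, and $D$ is open. In many such equations the nonsmooth term is the solution operator of a variational inequality and has no closed form. An example is treated in section 6.

There are two standard substitutes for Newton's method. The semismooth method [16, 19] is

$$x_{k+1}=x_k-G(x_k)^{-1}F(x_k), \tag{1.2}$$

where $F(y)-F(x)-G(y)(y-x)=o(\|y-x\|)$ as $y\to x$. Such a $G$ is called a slanting function. The smoothing method [4] takes differentiable maps $f(\cdot,\epsilon)$ within $O(\epsilon)$ of $F$ and uses

$$x_{k+1}=x_k-f_x(x_k,\epsilon_k)^{-1}F(x_k). \tag{1.3}$$

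Chen, Nashed, and Qi [3] carried both methods over to Banach spaces. They linked them by the *slant derivative consistency property*, which requires that

$$f^o(x)=\lim_{\epsilon\downarrow0}f_x(x,\epsilon) \tag{1.4}$$

exist in the operator norm and be a slanting function. They verified it for an explicit smoothing of the maximum function.

The theory of (1.2) in function spaces has since grown to cover superposition operators [11, 21] and solution operators of obstacle problems [5]. The converse link has, to our knowledge, remained undecided. Does a semismooth operator have a consistent smoothing function? Which slanting functions are limits (1.4)?

The difficulty is that Lipschitz maps on function spaces cannot in general be smoothed. The norms of $L^1(0,1)$ and $C[0,1]$ are not uniform limits of Fréchet differentiable functions, because these spaces carry no Fréchet differentiable bump [7, Chapter II]. Even where smooth approximations exist, the usual constructions [10, 18] control the size of the derivative. They do not relate it to $G$, and so they do not keep it invertible.

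We prove the following results. Property $(*)$, recalled in section 2, holds for separable Hilbert spaces and for several other pairs $(X,Y)$.

1. Let $F$ be semismooth with a bounded slanting function. For every separable $X$ and every $Y$, there are Fréchet differentiable approximations, away from the boundary of $D$, for which (1.4) exists on each vector and is a slanting function. Under $(*)$ they can be chosen of class $C^1$. If the nonlinear part of $F$ is dominated by a compact operator, they can be chosen of class $C^1$ with (1.4) holding in norm (Theorem 3.4).
2. Under $(*)$, a slanting function is a norm limit (1.4) if and only if it is of Baire class one (Theorem 3.2).
3. For separable Hilbert spaces $X$ and $Y$, every semismooth operator has a smoothing function with the slant derivative consistency property if and only if $X$ or $Y$ is finite dimensional (Corollary 3.3 and Theorem 4.1).
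4. The approximations in item 1 suffice for Newton's method. If convex combinations of nearby values of $G$ are uniformly invertible, then (1.3) converges locally and superlinearly. If this holds uniformly on $D=X$, a damped version converges from every starting point (Theorems 5.1 and 5.2).

Thus, among operators with the differentiability required in [3], smoothing methods exist wherever the semismooth theory applies with a convex regularity condition. In infinite dimensions this requires weakening the norm limit in (1.4).

In $R^n$, convolution smoothing for Newton methods was studied by Sun and Qi [20], convergence of the gradients of approximations by Czarnecki and Rifford [6], and slanting functions on open sets by Gfrerer and Outrata [9]. Convolution in separable spaces is a known source of *Gâteaux* differentiable approximations [2, 14]. Property $(*)$ is taken from Jiménez-Sevilla and Sánchez-González [13]. They glue almost affine local models over open covers in order to extend $C^1$ maps. Our Theorem 3.1 glues such models over covers by arbitrary sets, which is what a discontinuous $G$ requires. For other globalizations of semismooth methods, see [1] and its references.

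Section 2 collects properties of slanting functions. Section 3 constructs the smoothing functions, and section 4 gives the counterexample. Newton methods are analyzed in section 5 and applied in section 6.

We write $B(x,r)$ for an open ball, $L(X,Y)$ for the space of bounded linear operators, and $\mathbb B$ for its closed unit ball. We assume $Y\ne\{0\}$. The one-sided directional derivative is $\delta^+F(x;h)$.

## 2. Slanting functions.

DEFINITION 2.1. *A map $G:D\to L(X,Y)$ is a* slanting function *for $F$ in $D$ if, for every $x\in D$, it is bounded near $x$ and*

$$\omega_x(s):=\sup_{0<\|y-x\|\le s}\frac{\|F(y)-F(x)-G(y)(y-x)\|}{\|y-x\|}\to0\qquad(s\downarrow0).$$

*If such a $G$ exists, $F$ is* slantly differentiable *in $D$. It is* semismooth *in $D$ if, in addition, it is B-differentiable at every $x\in D$, that is, $F(x+h)=F(x)+\delta^+F(x;h)+o(\|h\|)$.*

This is semismoothness in the sense of [3, Theorem 3.3], with one slanting function for all points. The condition imposed there on limits of values of $G$ follows by passing to the limit in the bound that defines $\omega_x$.

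DEFINITION 2.2. *A* smoothing function *of $F$ is a map $f:D\times(0,\infty)\to Y$ that is $C^1$ in $x$ and satisfies $\|f(x,\epsilon)-F(x)\|\le\mu\epsilon$ for a constant $\mu$. It is* norm consistent *in $D$ if the limit* (1.4) *exists in the operator norm at every $x\in D$ and is a slanting function for $F$ in $D$. It is* pointwise consistent *if the same holds with $f_x(x,\epsilon)h\to f^o(x)h$ for each $h\in X$.*

Norm consistency is the slant derivative consistency property in $D$ of [3]. As in [3], no regularity in $\epsilon$ is required.

For a slanting function $G$, let $\mathcal G(x,r)$ be the set of all $T\in L(X,Y)$ such that

$$Th\in\overline{\mathrm{co}}\,\{G(w)h:\ w\in D\cap B(x,r)\}\qquad\text{for every }h\in X.$$

This set is convex and closed in the strong operator topology.

LEMMA 2.3. *Let $G$ be a slanting function for $F$ in $D$. If $[x,y]\subset D$, then*

$$F(y)-F(x)\in\overline{\mathrm{co}}\,\{G(w)(y-x):\ w\in[x,y]\}.$$

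*In particular, $F$ is $L$-Lipschitz on each convex subset of $D$ on which $\|G\|\le L$.*

*Proof.* Let $y^*\in Y^*$ satisfy $y^*(G(w)(y-x))\le c$ on $[x,y]$. By Definition 2.1, the function $t\mapsto y^*(F(x+t(y-x)))$ is continuous, and its upper right Dini derivative is at most $c$ at every point of $[0,1)$. Hence $y^*(F(y)-F(x))\le c$. The separation theorem finishes the proof. ∎

LEMMA 2.4. *Let $G$ be a slanting function for $F$ in $D$, and let $T\in\mathcal G(x,r)+\delta\mathbb B$.*

(a) *Let $e=\|x-x^*\|$, and suppose that $B(x^*,e+r)\subset D$ and $\|G\|\le L$ on this ball. Then*

$$\|F(x)-F(x^*)-T(x-x^*)\|\le(e+r)\,\omega_{x^*}(e+r)+2Lr+\delta e. \tag{2.1}$$

(b) *Suppose that every convex combination of the operators $G(w)$, $w\in D\cap B(x,r)$, has an inverse of norm at most $M$, and that $\delta\le1/(2M)$. Then $T$ is invertible and $\|T^{-1}\|\le2M$.*

*Proof.* (a) For $w\in B(x,r)$, the vector $F(x)-F(x^*)-G(w)(x-x^*)$ equals

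$$[F(w)-F(x^*)-G(w)(w-x^*)]+[F(x)-F(w)]+G(w)(w-x).$$

Estimate the three terms and pass to the closed convex hull.

(b) Every operator $T'$ on the segment from $G(x)$ to $T$ satisfies $\|T'h\|\ge\|h\|/(2M)$. Since $G(x)$ is invertible, so is $T$, by the method of continuity. ∎

Letting $r\downarrow0$ in (2.1) gives a fact that we use twice:

$$\text{if }\tilde G(x)\in\textstyle\bigcap_{r>0}\mathcal G(x,r)\text{ for all }x,\text{ then }\tilde G\text{ is a slanting function for }F. \tag{2.2}$$

LEMMA 2.5. *Let $F$ be locally Lipschitz on an open set $U$. Let $G:U\to L(X,Y)$ have separable range and be either a slanting function for $F$ in $U$ or the Fréchet derivative of $F$. For each $\eta>0$, the set $U$ is a countable union of sets $K$ with the following properties:*

(i) $\operatorname{diam}K\le\eta$;

(ii) *$F-G(w)$ is $\eta$-Lipschitz on $K$ for every $w\in K$;*

(iii) *for some $r>0$, the set $\{x:\operatorname{dist}(x,K)<r\}$ lies in $U$, and $F$ is Lipschitz on it.*

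*Proof.* Let $E_n$ consist of the points $x$ such that $B(x,2/n)\subset U$, $F$ is Lipschitz on this ball, and

$$\|F(y)-F(x)-G(y)(y-x)\|\le\tfrac\eta2\|y-x\|\qquad\text{for }\|y-x\|\le1/n.$$

In the Fréchet case, write $G(x)$ in place of $G(y)$. The sets $E_n$ cover $U$. By separability, each $E_n$ splits into countably many sets of diameter at most $\min\{\eta,1/n\}$ on which $G$ has oscillation at most $\eta/2$. These sets satisfy (i)–(iii). ∎

DEFINITION 2.6 (see [13]). *The pair $(X,Y)$ has* property $(*)$ *if there is a constant $C\ge1$ such that, for every $K\subset X$, every Lipschitz map $u:K\to Y$, and every $\delta>0$, some $C^1$ map $v:X\to Y$ satisfies $\|u-v\|<\delta$ on $K$ and $\operatorname{Lip}v\le C\operatorname{Lip}u$.*

By [13, section 3], property $(*)$ holds in the following cases:

- $X$ and $Y$ are Hilbert spaces, with $X$ separable;
- $\dim X<\infty$;
- $(X,Y)=(L^p,L^2)$ with $2<p<\infty$, or $(L^2,L^q)$ with $1<q<2$;
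- $X^*$ is separable and $Y=C(Q)$ with $Q$ a compact metric space.

If $(X,Y)$ has $(*)$, then so does $(X,R)$, by restriction to a line in $Y$ and composition with a functional.

LEMMA 2.7. *Assume $(*)$. Let $K\subset X$ be nonempty, $d=\operatorname{dist}(\cdot,K)$, and $a,r>0$. There is a Lipschitz $C^1$ function $\chi:X\to[0,1]$ such that $\chi=1$ near $K$, $\chi=0$ on $\{d\ge r\}$, and $\|\chi'(x)\|\,d(x)\le a$ for all $x$.*

*Proof.* Choose a smooth $\theta:R\to[0,1]$ with $\theta=1$ on $(-\infty,5/4]$, $\theta=0$ on $[7/4,\infty)$, and $|\theta'|\le3$. For $s>0$, take a $C$-Lipschitz $C^1$ function $u_s$ with $|u_s-d|<s/4$, and put $\chi_s=\theta(u_s/s)$.

Then $\chi_s=1$ on $\{d\le s\}$ and $\chi_s=0$ on $\{d\ge2s\}$. Its derivative has norm at most $3C/s$ and vanishes unless $s<d<2s$. Let $\chi$ be the average of the $\chi_s$ over $s=2^{-1}r,\dots,2^{-N}r$. At each point at most one of their derivatives is nonzero, so $\|\chi'\|d\le6C/N$. Take $N\ge6C/a$. ∎

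## 3. Smoothing functions.

The basic construction keeps the derivative of the approximation close to a convex combination of values of $G$. On finitely many prescribed closed sets, it uses only values taken on those sets.

THEOREM 3.1. *Assume $(*)$, and let $F$, $G$, $U$ be as in Lemma 2.5. Let $S_1,\dots,S_n$ be relatively closed subsets of $U$, and let $\epsilon>0$. There is a $C^1$ map $g:U\to Y$ such that, for all $x\in U$,*

$$\|g(x)-F(x)\|\le\epsilon,\qquad g'(x)\in\mathrm{co}\,G(W(x))+\epsilon\mathbb B.$$

*Here $W(x)$ is the set of points of $U\cap B(x,\epsilon)$ that lie in every $S_j$ containing $x$.*

*Proof.* Put $\eta=\epsilon/(C+3)$ and take the cover in Lemma 2.5. Its properties pass to subsets, and a point of $U\setminus S_j$ has positive distance from $S_j$. We may therefore refine it to a cover by nonempty sets $K_1,K_2,\dots$ such that, for all $m$ and $j$, either $K_m\subset S_j$ or $\operatorname{dist}(K_m,S_j)>0$.

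Fix $w_m\in K_m$ and put $A_m=G(w_m)$ and $d_m=\operatorname{dist}(\cdot,K_m)$. Let $L_m$ be the sum of $\|A_m\|$, $C\eta$, and a Lipschitz constant of $F$ on the neighborhood in Lemma 2.5(iii).

We choose $r_m$, $\chi_m$, $\delta_m$, and $g_m$ recursively, in this order. Write $\Lambda_i=\sup\|\chi_i'\|$ and $M_m=1+\Lambda_1+\dots+\Lambda_{m-1}$.

- Choose $r_m\in(0,\eta)$ smaller than the radius in Lemma 2.5(iii) and than each positive distance $\operatorname{dist}(K_m,S_j)$, and such that $M_mL_mr_m\le2^{-m}\eta$.
- Take $\chi_m$ from Lemma 2.7 for $K_m$, with $r=r_m$ and $a=2^{-m}\eta/L_m$.
- Choose $\delta_m>0$ with $(M_m+\Lambda_m)\delta_m\le2^{-m}\eta$.
- Apply $(*)$ to $F-A_m$ on $K_m$. This gives a $C^1$ map $g_m:X\to Y$ with $\|g_m'-A_m\|\le C\eta$ on $X$ and $\|g_m-F\|<\delta_m$ on $K_m$.

By the choice of $L_m$,

$$\|g_m(x)-F(x)\|\le\delta_m+L_md_m(x)\qquad\text{if }d_m(x)<r_m.$$

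Put $\psi_m=\chi_m\prod_{i<m}(1-\chi_i)$. Each point of $U$ has a neighborhood on which some $\chi_i$ equals $1$. Hence $(\psi_m)$ is a locally finite $C^1$ partition of unity on $U$.

Where $d_m\ge r_m$, the function $\psi_m$ attains its minimum $0$, so $\psi_m'=0$ there as well. Where $d_m<r_m$,

$$\begin{aligned}(\psi_m+\|\psi_m'\|)\,\|g_m-F\|&\le(M_m+\|\chi_m'\|)(\delta_m+L_md_m)\\&\le(M_m+\Lambda_m)\delta_m+M_mL_mr_m+L_m\|\chi_m'\|d_m\le3\cdot2^{-m}\eta.\end{aligned}\tag{3.1}$$

Define $g=\sum_m\psi_mg_m$. Then $g$ is $C^1$, and $\|g-F\|\le3\eta$ by (3.1). Since $\sum_m\psi_m'=0$,

$$g'(x)h=\sum_m\psi_m(x)\,g_m'(x)h+\sum_m(\psi_m'(x)h)\,(g_m(x)-F(x)).$$

Using (3.1) again, we obtain $\|g'(x)-\sum_m\psi_m(x)A_m\|\le C\eta+3\eta=\epsilon$.

Finally, suppose that $\psi_m(x)\ne0$. Then $d_m(x)<r_m$, so $\|w_m-x\|<2\eta<\epsilon$. If also $x\in S_j$, the choice of $r_m$ forces $K_m\subset S_j$. Thus $w_m\in W(x)$. ∎

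A map into $L(X,Y)$ is of *Baire class one* if it is a pointwise limit, in the operator norm, of a sequence of norm continuous maps.

THEOREM 3.2. *Assume $(*)$, and let $G$ be a slanting function for $F$ in $D$. The following statements are equivalent.*

(a) *$F$ has a norm consistent smoothing function in $D$ with $f^o=G$.*

(b) *$G$ is of Baire class one.*

(c) *For every $\eta>0$, $D$ is a countable union of relatively closed sets on each of which $G$ has oscillation at most $\eta$.*

*In this case $f$ can be chosen with $\|f(x,\epsilon)-F(x)\|\le\epsilon$ and $f_x(x,\epsilon)\in\mathcal G(x,\epsilon)+\epsilon\mathbb B$.*

*Proof.* (a)⇒(b): The maps $f_x(\cdot,1/n)$ are continuous and converge to $G$.

(b)⇒(c): Let $G_n\to G$ with $G_n$ continuous. Let $T$ run through a countable dense subset of $\bigcup_nG_n(D)$. The sets

$$\{x\in D:\ \|G_n(x)-T\|\le\eta/4,\quad\|G_n(x)-G_k(x)\|\le\eta/4\ \text{ for all }k\ge n\}$$

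are relatively closed and cover $D$. On each of them, $\|G-T\|\le\eta/2$.

(c)⇒(a): By (c), $G$ has separable range. Enumerate as $S_1,S_2,\dots$ all sets of the covers for $\eta=1,\frac12,\frac13,\dots$. Let $f(\cdot,\epsilon)$ be the map given by Theorem 3.1 for the sets $S_j$ with $j\le1/\epsilon$. It satisfies the two bounds in the statement.

Given $x$ and $k$, choose a set $S_j\ni x$ from the cover for $\eta=1/k$. For $\epsilon\le1/j$ we have $W(x)\subset S_j$. Hence $\|f_x(x,\epsilon)-G(x)\|\le1/k+\epsilon$. ∎

COROLLARY 3.3. *Let $X$ and $Y$ be separable Hilbert spaces, at least one of them finite dimensional. Then $F$ is slantly differentiable in $D$ if and only if it has a norm consistent smoothing function in $D$.*

*Proof.* Sufficiency is part of Definition 2.2. For necessity we use a selection argument of the type in [12].

The Hilbert–Schmidt norm $|\cdot|$ is an equivalent norm on $L(X,Y)$ and makes it a separable Hilbert space. Let $G$ be a slanting function, and let $\sigma(x)$ be the element of least norm in

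$$\Phi(x)=\bigcap_{r>0}\overline{\mathrm{co}}\,G(D\cap B(x,r)).$$

By (2.2), $\sigma$ is a slanting function. By weak compactness, $\{x:\Phi(x)\cap Q\ne\emptyset\}$ is relatively closed for every closed ball $Q$. In particular, $|\sigma|$ is lower semicontinuous.

For $T$ in a countable dense set and rational $\delta>0$, consider the set of $x$ such that $|\sigma(x)|>|T|-\delta$ and some $T'\in\Phi(x)$ satisfies $|T'-T|\le\delta$. It is a countable union of relatively closed sets. On it,

$$|T'-\sigma(x)|^2\le|T'|^2-|\sigma(x)|^2\le4\delta(|T|+\delta).$$

For any $\eta>0$, those of these sets for which $\delta+2\sqrt{\delta(|T|+\delta)}\le\eta/2$ cover $D$. Hence $\sigma$ satisfies Theorem 3.2(c). ∎

In infinite dimensions a slanting function of Baire class one need not exist, as section 4 shows. The next theorem does not require one. We first average $F$, which makes it Fréchet differentiable, and then apply Theorem 3.1 to the average.

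THEOREM 3.4. *Let $X$ be any separable Banach space and $Y$ any Banach space. Let $F$ be semismooth in $D$, with a slanting function $G$ satisfying $\|G\|\le L$. Let $D_0$ be open and $\epsilon_0\in(0,1]$, and suppose that $B(x,5\epsilon_0)\subset D$ for all $x\in D_0$; the case $D_0=D=X$ is allowed. There is $f:D_0\times(0,\epsilon_0]\to Y$ with the following properties.*

(a) *$f(\cdot,\epsilon)$ is Fréchet differentiable, $f_x(\cdot,\epsilon)h$ is continuous for each $h$, and $\|f(x,\epsilon)-F(x)\|\le(L+1)\epsilon$.*

(b) $f_x(x,\epsilon)\in\mathcal G(x,3\epsilon)+\epsilon\mathbb B$.

(c) *The limit $f^o(x)h=\lim_{\epsilon\downarrow0}f_x(x,\epsilon)h$ exists for all $x\in D_0$ and $h\in X$, and $f^o$ is a slanting function for $F$ in $D_0$.*

*Moreover:*

(d) *If $(*)$ holds, $f$ can be chosen of class $C^1$ in $x$. It is then a pointwise consistent smoothing function in $D_0$.*

(e) *Suppose that there are $A\in L(X,Y)$ and a compact linear operator $J$ on $X$, with values in some Banach space, such that*

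$$\|F(x)-F(y)-A(x-y)\|\le\|J(x-y)\|\qquad(x,y\in D). \tag{3.2}$$

*Then, without $(*)$, $f$ can be chosen to be a norm consistent smoothing function in $D_0$.*

In (d) and (e), we set $f(\cdot,\epsilon)=f(\cdot,\epsilon_0)$ for $\epsilon>\epsilon_0$.

*Proof.* Let $(e_i)$ be dense in the unit ball of $X$. Let $\varrho$ be a $C^1$ probability density on $R$ supported in $[-1,1]$, and let $\nu$ be the product of the measures $\varrho(t_i)\,dt_i$ on $[-1,1]^{\mathbb N}$. Put $z=\sum_{i\ge1}2^{-i}t_ie_i$, so that $\|z\|\le1$. On $U=\{x:\operatorname{dist}(x,D_0)<\epsilon_0\}$ define

$$\varphi(x,\epsilon)=\int F(x+\epsilon z)\,d\nu.$$

By Lemma 2.3, $\varphi(\cdot,\epsilon)$ is locally $L$-Lipschitz and $\|\varphi-F\|\le L\epsilon$. We show first that $\varphi$ satisfies (a)–(c).

The quantity

$$R(w,s)=\sup_{0<\|h\|\le s}\frac{\|F(w+h)-F(w)-\delta^+F(w;h)\|}{\|h\|}$$

is at most $2L$ for small $s$ and tends to $0$ with $s$. It is Borel in $w$, since the supremum can be taken over a countable set. By dominated convergence, $\varphi(\cdot,\epsilon)$ is B-differentiable, with B-derivative $h\mapsto\int\delta^+F(x+\epsilon z;h)\,d\nu$.

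Let $\nu_i$ be the signed measure obtained from $\nu$ by replacing its $i$th factor with $-2^i\varrho'(t_i)\,dt_i$. It has total mass $0$ and finite total variation $c_i$. Translating the variable $t_i$ shows that $\varphi(\cdot,\epsilon)$ has the two-sided derivative

$$\partial_i\varphi(x,\epsilon)=\frac1\epsilon\int F(x+\epsilon z)\,d\nu_i=\int\frac{F(x+\epsilon z)-F(x)}{\epsilon}\,d\nu_i \tag{3.3}$$

in the direction $e_i$. Consequently,

$$\|\partial_i\varphi(x,\epsilon)-\partial_i\varphi(w,\epsilon)\|\le c_iL\|x-w\|/\epsilon\qquad\text{for }\|x-w\|\le\epsilon_0. \tag{3.4}$$

These partial derivatives are continuous, so the B-derivative is linear on the span of the $e_i$. It is also $L$-Lipschitz in $h$, and is therefore linear on $X$. Thus $\varphi(\cdot,\epsilon)$ is Fréchet differentiable, with $\|\varphi_x\|\le L$. By (3.4) and density, $\varphi_x(\cdot,\epsilon)h$ is continuous for each $h$. This proves (a).

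Applying Lemma 2.3 under the integral to the difference quotients of $\varphi$ gives $\varphi_x(x,\epsilon)\in\mathcal G(x,2\epsilon)$. This proves (b).

By (3.3) and dominated convergence,

$$\varphi_x(x,\epsilon)e_i\to\int\delta^+F(x;z)\,d\nu_i\qquad(\epsilon\downarrow0).$$

The operators $\varphi_x(x,\epsilon)$ are uniformly bounded, so they converge strongly to an operator $f^o(x)$. This operator lies in every $\mathcal G(x,r)$, and (2.2) gives (c).

(d) Fix $\epsilon$. The derivative $\varphi_x(\cdot,\epsilon)$ has separable range; see [15] for a stronger result. Indeed, consider the maps $h\mapsto n(\varphi(x+h/n,\epsilon)-\varphi(x,\epsilon))$ on the unit ball of $X$. Where they are defined, they depend continuously on $x$ in the supremum norm, and they converge in this norm to $\varphi_x(x,\epsilon)$. Separability of the range follows from that of $X$.

Apply Theorem 3.1 on $U$ to $\varphi(\cdot,\epsilon)$ and its derivative, with tolerance $\epsilon^2$. We obtain a $C^1$ map $f(\cdot,\epsilon)$ within $\epsilon^2$ of $\varphi(\cdot,\epsilon)$ such that

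$$f_x(x,\epsilon)\in\mathrm{co}\{\varphi_x(w,\epsilon):\ \|w-x\|<\epsilon^2\}+\epsilon^2\mathbb B.$$

This gives (a) and (b) for $f$. By (3.4),

$$\|f_x(x,\epsilon)e_i-\varphi_x(x,\epsilon)e_i\|\le c_iL\epsilon+\epsilon^2.$$

Hence $f_x$ has the same strong limit as $\varphi_x$, and (c) holds.

(e) Take $f=\varphi$. By (3.2), every operator $T=\varphi_x(x,\epsilon)-A$ satisfies $\|Th\|\le\|Jh\|$ for all $h$. The unit ball of $X$ is totally bounded for the seminorm $\|J\cdot\|$. Therefore a strongly convergent sequence of such operators converges in norm. Thus the continuity in (a) and the convergence in (c) hold in norm. ∎

*Remarks.*

(1) Under $(*)$, an operator that is B-differentiable near a point is semismooth in some neighborhood of that point if and only if it has a pointwise consistent smoothing function in some neighborhood of it. Necessity is Theorem 3.4(d), and sufficiency is part of Definition 2.2.

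(2) Parts (a)–(c) and (e) apply to $X=L^1(\Omega)$ and $X=C(\overline\Omega)$. We do not know whether (d) holds for all separable $X$, or whether it holds without B-differentiability.

## 4. A semismooth operator without a norm consistent smoothing function.

THEOREM 4.1. *There are a Lipschitz, strongly monotone operator $F:\ell_2\to\ell_2$ and a nonempty compact set $K$ with the following properties.*

(a) *$F$ is semismooth in $\ell_2$, with a bounded slanting function.*

(b) *If an open set $D$ meets $K$, no slanting function for $F$ in $D$ has separable range.*

*In particular, $F$ has no norm consistent smoothing function in any such $D$.*

The last assertion follows from (b), because a map of Baire class one on a separable space has separable range. Adding a multiple of the identity preserves (a) and (b), so we may ignore strong monotonicity.

The idea is to make $F$ act along $K$ like a sequence of matrices that are uniformly bounded on sparse vectors but unbounded in norm. Such matrices are familiar from sparse approximation [8]. The cutoff in Step 2 is a homogeneous version of a device of Moulis [18]. Below, $c$ denotes an absolute constant that may change from line to line.

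*Proof.* **Step 1. Finite dimensional blocks.** Fix $l\ge1$, and put $N=4^l$ and $d=l+1$. Let $O_i$ be the $p$th tensor power of the plane rotation by the angle $i\pi/(2d)$. Put

$$a_l=2^p,\qquad n_l=(l+1)a_l,\qquad W_l=[O_1,\dots,O_d]\in R^{a_l\times n_l}.$$

The columns of $W_l$ are unit vectors. Distinct columns have inner product at most $\cos^p(\pi/(2d))$ in absolute value. Choose $p$ so that this bound is at most $1/(4N)$ and $n_l\ge2N$. Then

$$\|W_lz\|^2\le2\|z\|^2\quad\text{if }z\text{ has at most }4N\text{ nonzero entries}. \tag{4.1}$$

For $z\in R^{n_l}$, let $z_1^*\ge z_2^*\ge\cdots$ be the absolute values of its entries in decreasing order. Define

$$\tau(z)=\frac1N\sum_{i=N+1}^{2N}z_i^*,\qquad z_j^\sharp=\operatorname{sign}(z_j)\max\{|z_j|-\tau(z),0\},\qquad H_l(z)=W_lz^\sharp.$$

The map $H_l$ is continuous, piecewise linear, and positively homogeneous. The vector $z^\sharp$ has fewer than $2N$ nonzero entries, and $\tau$ is $N^{-1/2}$-Lipschitz. Hence $z\mapsto z^\sharp$ is $3$-Lipschitz, and $H_l$ is $5$-Lipschitz by (4.1).

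Suppose that $z_j=0$, and put $y=z+te_j$, where $e_j$ is the $j$th coordinate vector. Then $z_i^*\le y_i^*\le z_{i-1}^*$ for $i\ge2$. It follows that

$$0\le\tau(y)-\tau(z)\le z_N^*/N,\qquad\tau(y)\le z_N^*\le\|z\|/\sqrt N.$$

The $j$th entry of $y^\sharp-z^\sharp-te_j$ is at most $\tau(y)$ in size. Fewer than $2N$ other entries are nonzero, each of size at most $\tau(y)-\tau(z)$. By (4.1),

$$\|H_l(z+te_j)-H_l(z)-tW_le_j\|\le5\cdot2^{-l}\|z\|\qquad\text{if }z_j=0. \tag{4.2}$$

Let $X=R\oplus\bigoplus_lR^{n_l}$ and $Y=R\oplus\bigoplus_lR^{a_l}$ be Hilbert sums, in which the summand $R$ is block $0$. Both spaces are copies of $\ell_2$. The map $H=0\oplus\bigoplus_lH_l$ is $5$-Lipschitz.

**Step 2. Homogeneous models.** Let $Q_l$ be the orthogonal projection of $X$ onto the blocks with index at least $l$. Take a smooth $\theta:R\to[0,1]$ with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$, and $|\theta'|\le2$. For $m\ge0$ put $\Psi_m(0)=0$ and

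$$\Psi_m(y)=\big(\theta(\xi_l)\,y_l\big)_{l\ge0},\qquad\xi_l=2^m\|Q_ly\|/\|y\|.$$

Near each $y\ne0$, this map is smooth and takes values in finitely many blocks. The blocks with $\xi_l\le2$ form a tail of $y$ of norm at most $2^{1-m}\|y\|$. Moreover, $\|\xi_l'\|\le3\cdot2^m/\|y\|$ where $1\le\xi_l\le2$. Therefore

$$\|\Psi_m(y)-y\|\le2^{1-m}\|y\|,\qquad\operatorname{Lip}\Psi_m\le13.$$

A *word* is a sequence $s=(j_1,\dots,j_m)$ with $1\le j_i\le n_i$. Its length is $|s|=m$, and $s^-$ is $s$ without its last entry. Let $v_0$ and $w_0$ be the unit vectors $1$ in block $0$ of $X$ and $Y$. For $i\ge1$, let $v_i$ be the $j_i$th coordinate vector of block $i$, and let $w_i=W_iv_i$. Both families are orthonormal.

Let $P_s$ be the orthogonal projection onto the span of $v_0,\dots,v_m$, and put

$$V_sy=\sum_{i=0}^m\langle y,v_i\rangle w_i,\qquad F_s(y)=V_sy+H(\Psi_m(y-P_sy)).$$

Each $F_s$ is positively homogeneous and $66$-Lipschitz, and

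$$F_s(x+h)=V_sx+F_s(h)\qquad\text{if }P_sx=x. \tag{4.3}$$

Now let $|u|=m\ge1$. Replace $\Psi_m$ and $\Psi_{m-1}$ by the identity, using the error bound above, and apply (4.2) in block $m$. This gives

$$\|F_u(y)-F_{u^-}(y)\|\le c\,2^{-m}\|y-P_{u^-}y\|. \tag{4.4}$$

**Step 3. The operator.** Choose $r_1=1$ and positive numbers $r_m$ with $(n_{m+1}+1)r_{m+1}\le2^{-m}r_m/24$. For a finite or infinite word $s$, put

$$x_s=\sum_{i\ge1}j_ir_iv_{i-1}.$$

Let $K$ be the compact set of the points $x_\sigma$ with $\sigma$ infinite. Write $\sigma|m$ for the initial segment of $\sigma$ of length $m$. We shall use

$$\sum_{i>m}n_ir_i\le2^{-m}r_m/12. \tag{4.5}$$

For $|u|=m\ge1$, let $B_u$ be the closed ball with center $x_u$ and radius $r_m/3$, and let $B_u^0=B(x_u,r_m/6)$. The balls $B_u$ of a given level are disjoint, and $B_u\subset B^0_{u^-}$ for $m\ge2$. The set $K$ consists of the points that lie in a ball of every level.

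Fix a smooth $\beta:R\to[0,1]$ that equals $1$ on $[0,1/6]$ and $0$ on $[1/3,\infty)$. Put $\chi_u(y)=\beta(\|y-x_u\|/r_{|u|})$, and define

$$F=F_\emptyset+\sum_{|u|\ge1}\chi_u\,(F_u-F_{u^-}).$$

Since $P_{u^-}x_u=x_u$, estimate (4.4) gives

$$\|F_u-F_{u^-}\|\le c\,2^{-|u|}r_{|u|},\qquad\|\chi_u'\|\,\|F_u-F_{u^-}\|\le c\,2^{-|u|}\qquad\text{on }B_u. \tag{4.6}$$

Thus the series converges uniformly. If $y\notin K$ and $u$ is the longest word with $y\in B_u$, then

$$F=\chi_uF_u+(1-\chi_u)F_{u^-}\qquad\text{near }y. \tag{4.7}$$

If there is no such word, then $F=F_\emptyset$ near $y$. The partial sum over $|u|\le m$ has a description of the same kind near every point. By (4.6), the partial sums are uniformly Lipschitz, so $F$ is Lipschitz.

At $x_\sigma$, this partial sum equals $F_{\sigma|m}(x_\sigma)$. By (4.3) and (4.5),

$$F(x_\sigma)=\sum_{i\ge1}j_ir_iw_{i-1}. \tag{4.8}$$

**Step 4. Proof of (a).** Call a locally Lipschitz, directionally differentiable map $\Gamma$ *regular at $x$* if, as $y\to x$,

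$$\Gamma(y)-\Gamma(x)=\delta^+\Gamma(x;y-x)+o(\|y-x\|)=\delta^+\Gamma(y;y-x)+o(\|y-x\|). \tag{4.9}$$

Maps of class $C^1$ and continuous piecewise linear maps in finite dimensions are regular everywhere. Positively homogeneous maps are regular at $0$. Regularity is preserved by forming pairs. It is also preserved by composition, by the chain rule and the Lipschitz dependence of directional derivatives on the direction. Hence each $F_s$ is regular everywhere. By (4.7), $F$ is regular off $K$.

Now let $x=x_\sigma\in K$. By (4.4), the maps $F_{\sigma|m}$ converge to a positively homogeneous Lipschitz map $F_\sigma$. For every word $t$ extending $\sigma|m$, including $\sigma|m$ itself,

$$\|F_t(h)-F_\sigma(h)\|\le c\,2^{-m}\|h\|. \tag{4.10}$$

Let $y\to x$ with $y\notin K$. Let $m$ be the largest integer with $y\in B^0_{\sigma|m}$, so that $m\to\infty$. Put $s=\sigma|m$ and $x'=x_{\sigma|(m+1)}$. Then $P_sx'=x'$ and $\|y-x'\|\ge r_{m+1}/6$. By (4.5) and (4.8), both $x-x'$ and $F(x)-V_sx'$ are $o(\|y-x\|)$.

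For every $t$ extending $s$, homogeneity and (4.3) give

$$F_t(y)=V_sx'+F_t(y-x'),\qquad\delta^+F_t(y;y-x')=F_t(y-x').$$

By (4.10), both $F_t(y)-F(x)$ and $\delta^+F_t(y;y-x)$ therefore equal $F_\sigma(y-x)+o(\|y-x\|)$, uniformly in $t$.

Near $y$, either $F=F_s$, or (4.7) holds with $u^-$ extending $s$. By (4.6), the derivative of $\chi_u$ contributes at most $c\,2^{-m}\|y-x\|$ to $\delta^+F(y;y-x)$. Consequently,

$$F(y)-F(x)=F_\sigma(y-x)+o(\|y-x\|)=\delta^+F(y;y-x)+o(\|y-x\|).$$

The first equality extends to $y\in K$ by continuity, since $X\setminus K$ is dense. Thus $F$ is B-differentiable everywhere, and (4.9) holds for $F$ at every $x$ as $y\to x$ outside $K$.

A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set [2, Theorem 6.42]. For each $y$, choose points of Gâteaux differentiability $y_n\notin K$ with $y_n\to y$. Let $G(y)$ be a cluster point of $F'(y_n)$ in the weak operator topology. Then $G$ is bounded. By (4.9) and weak lower semicontinuity of the norm, $G$ is a slanting function for $F$ in $X$.

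**Step 5. Proof of (b).** Suppose that some slanting function in $D$ has separable range. Apply Lemma 2.5 with $\eta=1/2$, and then Baire's theorem in $K\cap D$. Since $F$ is continuous, we obtain $A\in L(X,Y)$ and a word $s_0$ such that $F-A$ is $\frac12$-Lipschitz on $\{x_\sigma:\sigma\text{ extends }s_0\}$.

Let $l>|s_0|$ and $1\le j\le n_l$. Choose a word $s$ of length $l$ that extends $s_0$ and ends in $j$. Choose infinite words $\sigma$ and $\sigma'$ extending $(s,1)$ and $(s,2)$. By (4.5) and (4.8),

$$x_{\sigma'}-x_\sigma=r_{l+1}(e_j+\xi),\qquad F(x_{\sigma'})-F(x_\sigma)=r_{l+1}(W_le_j+\zeta),$$

where $e_j$ lies in block $l$ and $\|\xi\|,\|\zeta\|\le2^{-l}$. For large $l$ it follows that $\|Ae_j-W_le_j\|\le3/4$ for all $j$.

Hence every column of the diagonal block $A_l\in R^{a_l\times n_l}$ of $A$ has norm at least $1/4$. This block has rank at most $a_l$, so

$$n_l/16\le\operatorname{tr}(A_l^TA_l)\le a_l\|A\|^2.$$

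This is impossible for large $l$, since $n_l/a_l=l+1$. ∎

## 5. Smoothing Newton methods.

Theorem 3.4 applies to the operator just constructed. We now show that its conclusions are enough for fast convergence. Iterations stop if $F(x_k)=0$.

THEOREM 5.1. *Let $F(x^*)=0$, and consider* (1.3) *with $0<\epsilon_k\le\|F(x_k)\|^2$. Assume one of the following.*

(a) *$f$ is given by Theorem 3.4 and $x^*\in D_0$. All convex combinations of values of $G$ in some neighborhood of $x^*$ have inverses of norm at most $M$.*

(b) *$f$ is given by Theorem 3.2, and $\|G(x)^{-1}\|\le M$ near $x^*$. Each $\epsilon_k$ is so small that $\|f_x(x_k,\epsilon_k)^{-1}\|\le2M$, which is always possible for $x_k$ near $x^*$.*

*Then, for $x_0$ near $x^*$, the iterates are well defined and converge superlinearly to $x^*$. If $\omega_{x^*}(s)=O(s^\alpha)$ with $0<\alpha\le1$, the order is at least $1+\alpha$.*

*Proof.* Let $\|G\|\le L$ near $x^*$, and put $e_k=\|x_k-x^*\|$. For small $e_k$ we have $\epsilon_k\le L^2e_k^2\le e_k/3$.

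In case (a), $\|f_x(x_k,\epsilon_k)^{-1}\|\le2M$ by Lemma 2.4(b). In case (b), this bound holds for all small $\epsilon_k$ by norm consistency. In both cases, (2.1) gives

$$e_{k+1}\le2M\big(2e_k\,\omega_{x^*}(2e_k)+6L^3e_k^2+L^2e_k^3\big).$$

All assertions follow. ∎

For global convergence, let $D=D_0=X$ in Theorem 3.4, and assume the following regularity condition.

**(R)** *There are $r,M>0$ such that, for every $x\in X$, all convex combinations of the operators $G(w)$, $w\in B(x,r)$, have inverses of norm at most $M$.*

In a Hilbert space $X=Y$, condition (R) holds if $\langle G(w)h,h\rangle\ge\|h\|^2/M$ for all $w$ and $h$. The following scheme uses the strategy of [4]: try a full step, and otherwise damp on the smoothed equation.

**Algorithm.** Given $x_k$, put

$$\rho_k=\|F(x_k)\|,\qquad\epsilon_k=\min\Big\{\epsilon_0,\ \frac r3,\ \frac1{2M},\ \rho_k^2,\ \frac{\rho_k}{4L+4}\Big\},\qquad g=f(\cdot,\epsilon_k).$$

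1. Compute $y=x_k-g'(x_k)^{-1}F(x_k)$. If $\|F(y)\|\le\rho_k/2$, set $x_{k+1}=y$.
2. Otherwise, start from $y_0=x_k$ and iterate $y_{j+1}=y_j+t_jd_j$, where $d_j=-g'(y_j)^{-1}g(y_j)$. Here $t_j$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\|g(y_j+td_j)\|\le(1-t/2)\|g(y_j)\|. \tag{5.1}$$
Let $x_{k+1}$ be the first $y_j$ with $\|g(y_j)\|\le\rho_k/4$.

THEOREM 5.2. *Let $F$ be semismooth in the separable Banach space $X$, with a bounded slanting function satisfying* (R). *Let $f$ be given by Theorem 3.4. For every $x_0$, the algorithm is well defined and its iterates converge to a solution of* (1.1). *Step 2 is used only finitely often, and the convergence is superlinear.*

*Proof.* By Lemma 2.4(b), $\|g'(y)^{-1}\|\le2M$ for all $y$. Differentiability of $g$ shows that each $t_j$ exists. Also $\|g-F\|\le\rho_k/4$. Summing (5.1), we obtain

$$\sum_jt_j\|g(y_j)\|\le2\|g(y_0)\|\le\tfrac52\rho_k,\qquad\sum_j\|y_{j+1}-y_j\|\le5M\rho_k. \tag{5.2}$$

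Suppose that Step 2 does not terminate. Then $\|g(y_j)\|>\rho_k/4$ for all $j$. By (5.2), $t_j\to0$ and $y_j$ converges to a point $\bar y$.

The derivative $g'$ is bounded and strongly continuous, so $(y,d)\mapsto g'(y)d$ is continuous. With $\bar d=-g'(\bar y)^{-1}g(\bar y)$,

$$d_j-\bar d=-g'(y_j)^{-1}\big(g(y_j)+g'(y_j)\bar d\big)\to0.$$

Consequently,

$$g(y_j+2t_jd_j)=g(y_j)+2t_j\int_0^1g'(y_j+2st_jd_j)d_j\,ds=(1-2t_j)g(y_j)+o(t_j).$$

Thus $t=2t_j$ satisfies (5.1) for large $j$, which contradicts the choice of $t_j$. So Step 2 terminates.

In either step, $\rho_{k+1}\le\rho_k/2$ and $\|x_{k+1}-x_k\|\le5M\rho_k$. Hence $x_k$ converges to a solution $x^*$, and $\|x_k-x^*\|\le10M\rho_k$.

By the estimate in the proof of Theorem 5.1, the trial point of Step 1 satisfies $\|y-x^*\|=o(\|x_k-x^*\|)$. Therefore $\|F(y)\|=o(\rho_k)$. The trial point is accepted for all large $k$, and the convergence is superlinear. ∎

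The proof uses neither compactness nor differentiability of a norm.

## 6. An application to a control problem with an obstacle constraint.

Let $\Omega\subset R^d$ be a bounded domain and $P=(-\Delta)^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$. Let $\psi\in H^1(\Omega)$, and suppose that $\mathcal K=\{u\in H_0^1(\Omega):u\ge\psi\}$ is nonempty. For $y_d\in L^2(\Omega)$ and $\gamma>0$, consider the following problem of the type studied in [5]:

$$\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\gamma2\|\nabla u\|_{L^2}^2\qquad\text{subject to }y=Pu,\quad u\in\mathcal K.$$

Let $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ be the solution operator of the obstacle problem for $-\Delta$ on $\mathcal K$. The optimality condition is

$$F(y):=y-PS\big(\gamma^{-1}P(y_d-y)\big)=0\qquad\text{in }L^2(\Omega). \tag{6.1}$$

The nonsmooth term is nonlocal, so a smoothing of the maximum function cannot simply be substituted into (6.1).

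We use two known facts. First, $S$ is Lipschitz, monotone, and directionally differentiable [17]. Second, as a map from $L^2(\Omega)$ to itself, $S$ has a slanting function $G_S$ whose values are weak operator limits of Gâteaux derivatives of $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ [5, Theorem 2.12 and section 3].

PROPOSITION 6.1. *The operator* (6.1) *has a norm consistent smoothing function in $L^2(\Omega)$. With this function, the algorithm of section 5 converges superlinearly to the optimal state from every starting point.*

*Proof.* The values of $G_S$ are uniformly bounded and positive semidefinite, since $S$ is Lipschitz and monotone. Hence

$$G(y)=I+\gamma^{-1}P\,G_S\big(\gamma^{-1}P(y_d-y)\big)\,P$$

is a bounded slanting function for $F$, and $\langle G(y)h,h\rangle\ge\|h\|^2$. Thus (R) holds with $M=1$.

The difference quotients of a directionally differentiable Lipschitz map converge uniformly on compact sets of directions. Since $P$ is compact on $L^2(\Omega)$, it follows that $F$ is B-differentiable. Moreover, (3.2) holds with $A=I$ and with $J$ a multiple of $P$.

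Theorems 3.4(e) and 5.2 now apply. The control problem is strictly convex, so the solution of (6.1) is its unique optimal state. ∎

Here $f$ is the average $\varphi$ from the proof of Theorem 3.4. The result assumes that this average and its derivative are evaluated exactly. The effects of quadrature and discretization are not analyzed in this paper.
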